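# A short convergence proof for a non-convex bundle method with bounded null steps

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Gabarrou, Alazard and Noll for constrained programs with weakly coercive lower $C^1$ data. Every accumulation point of the serious iterates of their bundle method is a Karush–Kuhn–Tucker point or a critical point of constraint violation, provided the null steps stay bounded and planes are recycled only a bounded number of times. The original statement omits these two provisos, but its proof relies on them, and we show by smooth examples that it is false if either is dropped. Our argument rests on one observation: near a non-critical point, a single vector is a uniform descent step for all working models.

**Keywords** Non-smooth optimization · Non-convex bundle method · Downshifted tangents · Lower $C^1$ function · Progress function

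## 1 Introduction

Bundle methods approximate a non-smooth function by a maximum of affine planes. Without convexity, tangents may lie above the function, and a classical remedy is to shift them down [1]. Gabarrou, Alazard and Noll [2] combine this device with a progress function and with the proximity control of [3] to solve

$$\min\{f(x): c(x)\le 0,\ x\in\mathbb R^n\}. \tag{1}$$

Their Theorem 1 asserts that, for weakly coercive lower $C^1$ data, the serious iterates are bounded and all their accumulation points are critical.

The proof in [2] analyzes the inner and the outer loop separately. Each analysis extracts subsequences of planes, distinguishes cases in the downshift, and identifies limits of aggregate subgradients. One case is delegated to [3]. Noll's axiomatic approach [4] instead uses the upper envelope of all cutting planes together with a general convergence theorem; see also [5, 6]. Dao [7] treats the constrained problem for both lower and upper $C^1$ data.

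We take no limits of planes or subgradients, and we need no envelope. Near a non-critical point we exhibit a vector $v$ and a number $\eta>0$ such that every plane $m$ satisfies $m(v)\le-\eta$. This inequality is linear in $m$, so it survives aggregation. It yields one pair of estimates, which settles both loops.

The statement in [2] needs two corrections.

- Parts vi) and viii) of its proof use, without justification, that the trial steps of the entire run are bounded.
- That proof considers only cutting planes from the current inner loop, although [2, Sect. 3.7] allows planes to be recycled without limit.

The printed theorem is false on both counts. We therefore assume bounded null steps for the assertion on accumulation points, and we allow any finite limit on recycling. This includes everything the original proof covers. We also handle anticipated cutting planes and an uncapped proximity parameter, which the algorithm in [2] permits but its proof does not treat.

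Several ingredients are borrowed. Lemma 1 is the known approximate convexity of lower $C^1$ functions [8, 9]. Arguing from a guaranteed model decrease near a non-critical point is standard for trust regions [10, 11], as is the finite-length argument at the end of our proof. Bounding the decrease by testing along a segment is familiar from convex bundle methods [12]. The comparison of the two ratios in Lemma 3 comes from [2, 3], and Lemma 4 ends with the classical aggregation argument [13, 14]. Our contribution is Lemma 2, the resulting short proof, and the counterexamples.

Section 2 recalls the method, Sect. 3 proves convergence, and Sect. 4 gives the counterexamples.

## 2 Non-convex bundle method

Let $f,c:\mathbb R^n\to\mathbb R$ be locally Lipschitz. We write $\partial$ for the Clarke subdifferential and $a_+=\max\{a,0\}$. We use the following basic facts [15, Chap. 2]:

- The subdifferential is bounded on bounded sets.
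- Its support function is the Clarke directional derivative.
- Adding a $C^1$ function translates it by the gradient.
- A subgradient of a finite maximum is a convex combination of subgradients of the active functions.

### 2.1 Progress function and optimality conditions

For fixed $\mu>0$, the progress function is

$$F(y,x)=\max\{f(y)-f(x)-\mu c(x)_+,\ c(y)-c(x)_+\}. \tag{2}$$

It is jointly continuous, and $F(x,x)=0$. We call $x$ *critical* if $0\in\partial_1F(x,x)$, the subdifferential being taken in the first variable.

At a critical point the maximum rule gives $0\in\lambda\,\partial f(x)+(1-\lambda)\,\partial c(x)$ for some $\lambda\in[0,1]$, where $\lambda=0$ if $c(x)>0$ and $\lambda=1$ if $c(x)<0$. If $\lambda>0$, then $x$ is a Karush–Kuhn–Tucker (KKT) point of (1) with multiplier $(1-\lambda)/\lambda$. If $\lambda=0$, then $c(x)\ge0$ and $0\in\partial c(x)$, and $x$ is called a *critical point of constraint violation*.

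### 2.2 Cutting planes

The $j$th inner loop works at a serious iterate $x=x^j$ with a symmetric matrix $Q=Q_j$, where $-qI\preceq Q\preceq qI$. We suppress $j$ and use the step $d=y-x$ as variable. Put

$$\phi(d)=F(x+d,x)-\tfrac12d^\top Qd .$$

Then $\phi(0)=0$, and by (2) the function $\phi$ is the maximum of two branches.

A *tangent at $u$* is an affine function $t(d)=h(u)+g^\top(d-u)$ with $g\in\partial h(u)$, where $h$ is $\phi$ or one of its branches. Tangents to an inactive branch give the anticipated planes of [2, Sect. 3.6]. For fixed $\beta>0$, the *downshifted tangent* is

$$m=t-s,\qquad s=t(0)_++\beta\|u\|^2 .$$

It satisfies

$$m\le t,\qquad m(0)\le-\beta\|u\|^2 . \tag{3}$$

A tangent to $\phi$ at $0$ has $s=0$ and is called an *exactness plane*.

### 2.3 Working model and tangent program

At inner counter $k$, the working model is $\phi_k=\max_{m\in\mathcal G_k}m$. Here $\mathcal G_k$ is a finite set of affine functions, called planes. All of them satisfy $m(0)\le0$, and at least one is an exactness plane $g_0^\top d$. Thus $\phi_k$ is convex and $\phi_k(0)=0$.

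Given $\tau_k>0$ with $M_k=Q+\tau_kI\succ0$, let $d^k$ minimize

$$\psi_k(d)=\phi_k(d)+\tfrac12d^\top M_kd ,$$

and put $y^k=x+d^k$. From $g_0^\top d^k+\frac12d^{k\top}M_kd^k\le\psi_k(d^k)\le0$ we get

$$\|d^k\|\le 2\|g_0\|/\lambda_{\min}(M_k). \tag{4}$$

By optimality, some convex combination $m_k^*$ of the planes active at $d^k$ has slope $-M_kd^k$. This is the *aggregate plane*. Comparing values, gradients and Hessians at $d^k$ gives

$$m_k^*(d)+\tfrac12d^\top M_kd=\psi_k(d^k)+\tfrac12(d-d^k)^\top M_k(d-d^k). \tag{5}$$

### 2.4 Acceptance test

The decrease predicted by the model is

$$\Delta_k=-\phi_k(d^k)-\tfrac12d^{k\top}Qd^k\ \ge\ -\psi_k(d^k).$$

The algorithm is steered by the ratios

$$\rho_k=\frac{-F(y^k,x)}{\Delta_k},\qquad \tilde\rho_k=\frac{-\phi_{k+1}(d^k)-\frac12d^{k\top}Qd^k}{\Delta_k}.$$

They satisfy

$$(\tilde\rho_k-\rho_k)\Delta_k=\phi(d^k)-\phi_{k+1}(d^k),\qquad(1-\tilde\rho_k)\Delta_k=\phi_{k+1}(d^k)-\phi_k(d^k). \tag{6}$$

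### 2.5 Recycling

After a serious step $w=x^{j+1}-x^j$, a plane $m$ of the last model may enter the next inner loop as

$$m^+(d)=m(w+d)-m(w)_+-\beta\|w\|^2 . \tag{7}$$

Then

$$m^+(0)\le-\beta\|w\|^2,\qquad m^+\le m+\|\nabla m\|\,\|w\| . \tag{8}$$

Downshifted tangents have *age* $0$, and recycling adds $1$ to the age. An aggregate plane has the largest age among its constituents. We allow ages up to an arbitrary fixed integer $N\ge0$. The proof in [2] concerns $N=0$.

**Algorithm 1** (from [2], with age limit $N$)

*Parameters:* $0<\gamma<\tilde\gamma<1$, $\ \gamma<\Gamma<1$, $\ 0<q<T\le\infty$.

1. **Start.** Choose $x^1$, $Q_1$ and $\tau_1^\sharp>0$ with $Q_1+\tau_1^\sharp I\succ0$. Set $j=1$.
2. **Stopping.** Stop if $x^j$ is critical.
3. **New inner loop.** Set $k=1$ and $\tau_1=\tau_j^\sharp$. Form $\mathcal G_1$ from exactness planes and, optionally, recycled planes of age at most $N$.
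4. **Trial step.** Compute $d^k$ and $y^k$.
5. **Acceptance.** If $\rho_k\ge\gamma$, set $x^{j+1}=y^k$ and $k_j=k$, and go to step 8. Otherwise $y^k$ is a *null step*.
6. **Model.** Form $\mathcal G_{k+1}$ from an exactness plane, $m_k^*$, and a downshifted tangent to $\phi$ at $d^k$. Planes of $\mathcal G_k$ and further downshifted tangents at $0,d^1,\dots,d^k$ may be included.
7. **Proximity.** Set $\tau_{k+1}=2\tau_k$ if $\tilde\rho_k\ge\tilde\gamma$, and $\tau_{k+1}=\tau_k$ otherwise. Increase $k$ and go to step 4.
8. **Memory.** Choose $Q_{j+1}$. Set $\tau^\sharp_{j+1}=\tau_{k_j}/2$ if $\rho_{k_j}\ge\Gamma$, and $\tau^\sharp_{j+1}=\tau_{k_j}$ otherwise. If $Q_{j+1}+\tau^\sharp_{j+1}I\not\succ0$, raise $\tau^\sharp_{j+1}$ until this matrix is positive definite. Cap $\tau^\sharp_{j+1}$ at $T$, increase $j$, and go to step 2.

## 3 Convergence analysis

A function $f$ is *lower $C^1$* if near every point it can be written as $f=\max_{\omega\in K}f_\omega$, where $K$ is compact and $f_\omega(y)$ and $\nabla f_\omega(y)$ are jointly continuous in $(y,\omega)$. In that case $\partial f(z)$ is the convex hull of the gradients $\nabla f_\omega(z)$ with $f_\omega(z)=f(z)$ [16, Thm. 10.31].

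**Theorem 1** *Let $f$ and $c$ be lower $C^1$ and weakly coercive, in the following sense:*

*(a) $f$ is not monotonically decreasing along any sequence of feasible points whose norms tend to infinity;*

*(b) $c$ is not monotonically decreasing along any sequence whose norms tend to infinity.*

*Run Algorithm 1 with any finite age limit $N$. Then every inner loop is finite and the serious iterates are bounded. The algorithm either stops at a critical point or generates an infinite sequence $x^j$. In the second case, suppose that*

*(c) the null steps of the run form a bounded set.*

*Then every accumulation point $x^*$ of the $x^j$ satisfies $0\in\partial_1F(x^*,x^*)$. In particular, $x^*$ is a KKT point of (1) or a critical point of constraint violation.*

The first lemma is the only place where the lower $C^1$ property enters.

**Lemma 1** *For every $\bar x$ and $\epsilon>0$ there is $\delta>0$ such that, if $\|x^j-\bar x\|$, $\|u\|$ and $\|d\|$ are at most $\delta$, then every tangent $t$ at $u$ satisfies*

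$$t(d)\le\phi(d)+\epsilon\|d-u\| .$$

*Proof* Write $f=\max_K f_\omega$ near $\bar x$. Since $K$ is compact, we can choose $\delta\le\epsilon/(2q)$ so that each $\nabla f_\omega$ oscillates by at most $\epsilon/2$ on the closed ball $B(\bar x,2\delta)$. Let $y,z$ lie in this ball, and let $\omega$ be active at $z$. The mean value theorem gives

$$f(z)+\nabla f_\omega(z)^\top(y-z)\le f_\omega(y)+\tfrac\epsilon2\|y-z\|\le f(y)+\tfrac\epsilon2\|y-z\| .$$

By convex combination, any element of $\partial f(z)$ may replace $\nabla f_\omega(z)$ in the leftmost expression. For small $\delta$ the same holds for $c$.

The quadratic term of $\phi$ differs from its linearization at $u$ by at most $\frac q2\|d-u\|^2\le\frac\epsilon2\|d-u\|$. This proves the claim for tangents to either branch. A tangent to $\phi$ is a convex combination of tangents to the active branches. □

For the next two lemmas we assume that

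$$\text{all planes of the run have slopes of norm at most some } L>0. \tag{9}$$

This holds whenever the serious iterates and null steps are bounded, because aggregation and recycling preserve a bound on the slopes.

**Lemma 2** *Assume (9), and let $\bar x$ be non-critical. There are $\delta,\eta>0$ and a vector $v$ with $\|v\|\le1$ such that $\phi_k(v)\le-\eta$ for all $k$ whenever $\|x^j-\bar x\|\le\delta$.*

*Proof* i) Let $\|v\|\le1$, $\alpha>0$ and $\lambda=\alpha/(L+\alpha)$. Every plane $m$ satisfies

$$\min\{m(0),m(v)\}\le-\alpha\quad\Longrightarrow\quad m(\lambda v)\le-\lambda\alpha . \tag{10}$$

Indeed, if $m(v)\le-\alpha$, use $m(\lambda v)=(1-\lambda)m(0)+\lambda m(v)$ and $m(0)\le0$. If $m(0)\le-\alpha$, then $m(\lambda v)\le-\alpha+\lambda L=-\lambda\alpha$.

ii) We first treat planes of age $0$. As $\bar x$ is not critical, $F(\cdot,\bar x)$ has a negative Clarke directional derivative at $\bar x$ in some direction. Hence there is $\epsilon>0$ such that $F(\bar x+v,\bar x)\le-4\epsilon\|v\|$ for all short vectors $v$ in that direction. Take $\delta$ from Lemma 1 for this $\epsilon$, and fix such a vector with $0<\|v\|\le\min\{1,\delta,\epsilon/q\}$. Then

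$$F(\bar x+v,\bar x)+\tfrac q2\|v\|^2<-3\epsilon\|v\| .$$

By continuity there is $r\in(0,\|v\|]$ such that $\phi(v)\le-3\epsilon\|v\|$ whenever $\|x^j-\bar x\|\le r$.

For such $j$, let $m$ be a downshifted tangent at $u$. By (3) and Lemma 1,

$$m(v)\le\phi(v)+2\epsilon\|v\|\le-\epsilon\|v\|\quad\text{if }\|u\|\le r,\qquad m(0)\le-\beta r^2\quad\text{if }\|u\|>r .$$

Apply (10) with $\alpha=\min\{\epsilon\|v\|,\beta r^2\}$. The resulting inequality passes to convex combinations, so it holds for all planes of age $0$. This proves the lemma for $N=0$.

iii) Suppose that $m(v)\le-\eta$ for all planes of age at most $\ell$ whenever $\|x^j-\bar x\|\le\delta$. Put $r=\min\{\delta/2,\eta/(2L)\}$, and let $\|x^j-\bar x\|\le r$. Let $m^+$ be recycled from a plane of age at most $\ell$ along $w=x^j-x^{j-1}$.

If $\|w\|\le r$, then $\|x^{j-1}-\bar x\|\le\delta$, and (8) gives $m^+(v)\le-\eta/2$. Otherwise (8) gives $m^+(0)\le-\beta r^2$.

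Every plane of age at most $\ell+1$ is a convex combination of such planes $m^+$ and planes of age $0$. So (10), with $\alpha=\min\{\eta/2,\beta r^2\}$, gives the assertion for age $\ell+1$ with new constants and a shorter $v$. After $N$ steps all planes are covered. □

**Lemma 3** *Assume (9), and let $\bar x$ be non-critical. There are $\delta,\sigma,C>0$ and $\bar\tau>q$ such that, whenever $\|x^j-\bar x\|\le\delta$, the following hold for all $k$:*

1. *$\Delta_k\ge\sigma/(q+\tau_k)$.*
2. *If $\tau_k\ge\bar\tau$, then $\|d^k\|\le C\Delta_k$, and $\tau_k$ is not doubled.*

*Proof* i) Take $\delta,\eta,v$ from Lemma 2. Decreasing $\eta$, we may assume $\eta\le q$, so that $\lambda=\eta/(q+\tau_k)\le1$. Since $\phi_k$ is convex and vanishes at $0$,

$$-\Delta_k\le\psi_k(d^k)\le\psi_k(\lambda v)\le-\lambda\eta+\tfrac12(q+\tau_k)\lambda^2=-\frac{\eta^2}{2(q+\tau_k)} .$$

This is statement 1 with $\sigma=\eta^2/2$.

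ii) If $\tau_k\ge3q$, then $\lambda_{\min}(M_k)\ge(q+\tau_k)/2$. With $C=4L/\sigma$, estimate (4) and statement 1 give

$$\|d^k\|\le\frac{4L}{q+\tau_k}\le C\Delta_k .$$

Put $\epsilon=(\tilde\gamma-\gamma)/(2C)$, and decrease $\delta$ so that Lemma 1 holds for this $\epsilon$. Choose $\bar\tau\ge3q$ so large that $4L/(q+\bar\tau)\le\min\{\delta,\epsilon/\beta\}$.

Let $y^k$ be a null step with $\tau_k\ge\bar\tau$. Let $t$ be the tangent to $\phi$ at $d^k$ used in step 6, and $s$ its downshift. Lemma 1 with $u=d^k$ and $d=0$ gives $t(0)\le\epsilon\|d^k\|$, so $s\le2\epsilon\|d^k\|$. Since $\phi_{k+1}(d^k)\ge\phi(d^k)-s$, we obtain from (6)

$$\tilde\rho_k\le\rho_k+s/\Delta_k<\gamma+2C\epsilon=\tilde\gamma .$$

Hence $\tau_k$ is not doubled. □

Statement 1 also applies to any finite part of a run, where (9) is automatic. Taking $\bar x=x^j$ shows that $\Delta_k>0$, so the ratios are always defined.

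**Lemma 4** *Every inner loop is finite.*

*Proof* Suppose the $j$th loop is infinite. Its steps $d^k$ are bounded by (4), because $M_k\succeq M_1\succ0$ and $g_0\in\partial\phi(0)$. Only finitely many trial steps precede this loop, so (9) holds.

By step 2 we may apply Lemma 3 with $\bar x=x^j$. It shows that $\tau_k$ is doubled only finitely often. So for large $k$ the matrix $M_k=M$ is constant, $\tilde\rho_k<\tilde\gamma$, and $\Delta_k$ is bounded away from $0$.

Put $p_k=\psi_k(d^k)\le0$. As $m_k^*\in\mathcal G_{k+1}$, identity (5) gives, for large $k$,

$$p_{k+1}\ge p_k+\tfrac12(d^{k+1}-d^k)^\top M(d^{k+1}-d^k).$$

Therefore $p_k$ converges and $d^{k+1}-d^k\to0$. The $\psi_k$ have a common Lipschitz constant $L'$ on a ball containing all $d^k$. By (6),

$$(1-\tilde\gamma)\Delta_k\le\psi_{k+1}(d^k)-p_k\le p_{k+1}-p_k+L'\|d^{k+1}-d^k\|\to0 ,$$

a contradiction. □

*Proof of Theorem 1* i) By Lemma 4 we may assume that the sequence $x^j$ is infinite. Put $D_j=-F(x^{j+1},x^j)$, so that $D_j\ge\gamma\Delta_{k_j}>0$. By (2),

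$$c(x^{j+1})\le c(x^j)_+-D_j,\qquad f(x^{j+1})\le f(x^j)+\mu c(x^j)_+-D_j .$$

If no iterate is feasible, then $c(x^j)$ drops by at least $D_j$ at each step. Otherwise the iterates are feasible from some index on, and from there $f(x^j)$ drops by at least $D_j$. A subsequence with norms tending to infinity would contradict (b) in the first case and (a) in the second. So the $x^j$ are bounded. Then $f(x^j)$ and $c(x^j)$ are bounded too, and

$$\sum_jD_j<\infty . \tag{11}$$

ii) Assume (c), so that (9) holds. Suppose $\bar x$ is a non-critical accumulation point, and take the constants of Lemma 3. Let $J$ be the infinite set of indices with $\|x^j-\bar x\|\le\delta$, and write $\theta_j=\tau_{k_j}$. For $j\in J$ we have $D_j\ge\gamma\sigma/(q+\theta_j)$. Hence (11) implies

$$\theta_j\to\infty\qquad(j\in J). \tag{12}$$

Choose $j_0$ such that $\theta_j\ge2\bar\tau$ for all $j\in J$ with $j\ge j_0$. No doubling occurs in these inner loops, since the last one would have started from $\theta_j/2\ge\bar\tau$. Thus

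$$\theta_j=\tau_j^\sharp,\qquad\|x^{j+1}-x^j\|\le CD_j/\gamma\qquad(j\in J,\ j\ge j_0). \tag{13}$$

If $T<\infty$, the equality in (13) already contradicts (12).

iii) Let $T=\infty$. By (11) there is $j_1\ge j_0$ with

$$\|x^{j_1}-\bar x\|+\frac C\gamma\sum_{j\ge j_1}D_j\le\delta .$$

By (13) and induction, every $j\ge j_1$ belongs to $J$. For these $j$ we have $\theta_j/2\ge\bar\tau>q$, so step 8 does not raise the parameter. Hence $\theta_{j+1}=\tau^\sharp_{j+1}\le\theta_j$, which again contradicts (12).

Every accumulation point is therefore critical. The last assertion of the theorem was shown in Sect. 2.1. □

*Remark 1* Condition (c) holds if $Q_j+\tau_j^\sharp I\succeq\kappa I$ for a fixed $\kappa>0$. This follows from (4) and the boundedness of the $x^j$. One can enforce this inequality in steps 1 and 8 when $T\ge q+\kappa$. The proof is unchanged if we take $\bar\tau\ge q+\kappa$.

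*Remark 2* If $N=0$ and the subgradients of $f$ and $c$ at $y$ are $O(1+\|y\|^2)$, then (c) can be omitted. Lemma 3 needs only Lemma 2 and a bound on the slopes of exactness planes, which the bounded $x^j$ provide. In part ii) of the proof of Lemma 2, tangents with $\|u\|\le r$ need no slope bound. Those with $\|u\|>r$ have slopes of norm at most $L''\|u\|^2$ for some $L''$. For small $\lambda>0$ they therefore satisfy $m(\lambda v)\le(\lambda L''-\beta)\|u\|^2\le-\beta r^2/2$, which replaces (10).

## 4 Two counterexamples

We show that neither (c) nor the age limit can simply be deleted from Theorem 1. Both examples use the data

$$n=1,\quad\beta=q=1,\quad Q_j=0,\quad\tau_1^\sharp=\tfrac12,\quad x^1=0,\quad c(x)=x^2-4 .$$

The other parameters are arbitrary, and no anticipated planes are used. Put $\xi_j=1-2^{1-j}$ and $z_j=\xi_j+2^j$. The $z_j$ increase from $2$ to infinity, so there is a coercive $C^\infty$ function $f$ with

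$$f(x)=-x\ \text{ on }[-1,\tfrac32],\qquad f(z_j)=16^j,\qquad f'(z_j)=8^j-1 .$$

Hypotheses (a) and (b) hold. For $0\le x\le x+d\le1$ we have $F(x+d,x)=-d$. At each $x\in[0,1]$ the only exactness plane is $d\mapsto-d$. No such $x$ is critical or a KKT point, since $c(x)<0$ and $f'(x)=-1$.

### 4.1 Unbounded null steps

Let $N=0$. We claim that $x^j=\xi_j$ and $\tau_j^\sharp=2^{-j}$ for all $j$. This is true for $j=1$. Assume it for $j$.

The first trial step is $d^1=2^j$, so $y^1=z_j$. There the objective branch alone is active, with value $16^j+\xi_j>0$. Hence $y^1$ is a null step. Its tangent has $t(0)=\xi_j+2^j>0$, so the downshifted tangent is

$$m(d)=-4^j+(8^j-1)d .$$

As $m(d^1)>0$, we have $\tilde\rho_1<0$, and the proximity parameter stays at $2^{-j}$.

The second model is $\max\{-d,m(d)\}$, and $\psi_2$ is minimal at its kink $d^2=2^{-j}$. This step is accepted with $\rho_2=1$. Thus $x^{j+1}=\xi_{j+1}$ and $\tau_{j+1}^\sharp=2^{-j-1}$, which proves the claim.

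The serious iterates converge to the non-critical point $1$.

### 4.2 Unlimited recycling

Now remove the age limit. The first inner loop is as above. It creates the plane $m(d)=-4+7d$ and accepts the step $w_1=\frac12$, where $m(w_1)=-w_1$. We recycle this plane by (7) after every serious step.

If the plane has value $-w_j$ at the accepted step $w_j\in(0,\frac12]$, it becomes $m^+(d)=-w_j-w_j^2+7d$. Since $\tau_{j+1}^\sharp\le\frac12$, the next trial step is the kink of $\max\{-d,m^+(d)\}$, namely

$$w_{j+1}=\tfrac18(w_j+w_j^2)\le\tfrac14w_j .$$

It stays within $[0,1]$ and is accepted with $\rho_1=1$. Again $m^+(w_{j+1})=-w_{j+1}$, so the pattern repeats. Recycling the other planes as well changes nothing, because they lie below the exactness plane.

The run has a single null step, so (c) holds. Yet the $x^j$ converge to a point of $[0,\frac23]$, which is not critical.

*Remark 3* Besides the rule (7), Sect. 3.7 of [2] gives a coefficient formula which omits the change of base point, so that $m(d)$ replaces $m(w+d)$. That variant also satisfies (8), and Theorem 1 covers it. The example in Sect. 4.2 concerns (7) only.

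## 5 Conclusion

For weakly coercive lower $C^1$ data, bounded null steps and a finite age limit, we have derived the convergence theorem of [2] from a descent vector common to all working models near a non-critical point. The same two estimates end the inner loop and exclude non-critical accumulation points, with or without a cap on the proximity parameter. If either of the last two conditions is dropped, the method can converge to a non-critical point even for smooth data in one variable.
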